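# Sparsity Regret Bounds with Sparse Outputs: The Quadratic Price of Online Variable Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study high-dimensional online linear regression on individual sequences, for forecasters that must select their variables before they predict. Gerchinovitz (2013) proved that a regret of order $s\ln(dT)$ against $s$-sparse vectors is achievable in dimension $d$ over $T$ rounds, and asked whether it is compatible with sparse outputs. We show that it is, and we determine how many variables are needed over the whole game. Our randomized forecaster outputs $2s$-sparse linear combinations and uses $O(s^2\ln d\,\ln T)$ variables in total, with no condition on the correlations between them. A variant adapts to the unknown sparsity. The main result is that the quadratic dependence on $s$ cannot be avoided. In high dimension, regret $R$ requires $\Theta(s^2\ln d\,\ln(T/R))$ variables, and a forecaster using $o(s^2\ln d)$ variables has linear regret even on noiseless sequences. For i.i.d. data, $O(s\ln T)$ variables are enough.

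## 1. Introduction

Sparsity serves two purposes in high-dimensional regression. It makes accurate prediction possible with few observations, and it leads to predictors that involve few variables. In the stochastic setting both benefits can be had together.

For individual sequences the first benefit was established by Gerchinovitz (2013). On every bounded sequence $(x_t,y_t)_{t\le T}$ in $\mathbb R^d\times\mathbb R$, his algorithm SeqSEW satisfies a *sparsity regret bound*
$$
\sum_{t=1}^T(y_t-\hat y_t)^2\le\inf_{u\in\mathbb R^d}\Big\{\sum_{t=1}^T(y_t-u\cdot x_t)^2+(\|u\|_0+1)\,g_{T,d}(\|u\|_1)\Big\},\tag{1}
$$
where $g$ is logarithmic in $T$, $d$ and $\|u\|_1$. However, SeqSEW involves all $d$ variables at every round. Section 1.3 of that paper asks for an algorithm that satisfies (1) and outputs sparse linear combinations. We construct one, and we show that the second benefit is polynomially more expensive for individual sequences than for i.i.d. data.

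### 1.1 Sparse Outputs and the Number of Selected Variables

The question needs two precautions. First, the support has to be chosen before $x_t$ is seen, since otherwise any prediction can be written as a multiple of a single non-zero coordinate. Second, sparsity at each round says little if the support is redrawn all the time, since such a forecaster may go through a number of variables linear in $T$. We therefore count the number $V_T$ of variables that enter at least one prediction.

Let $V^*(s,d,T,R)$ be the smallest worst-case value of $\mathbb E[V_T]$ among the forecasters whose expected regret on $\{u:\|u\|_0\le s,\ \|u\|_1\le d\}$ is at most $R$ on every sequence. The protocol is made precise in Section 2.

**Theorem 1.** *Assume that $320\,s\ln(edT)\le R\le T/27$ and $\ln T\le d^{1/4}$.*

*(a) For an absolute constant $C$, we have $V^*(s,d,T,R)\le C s^2\ln(ed/s)\ln(T/R)$. This is achieved with $2s$-sparse outputs.*

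*(b) For every integer $h\ge1$ such that*
$$
d\ge\big(128\,s^2\log_2d\big)^{4s^{1/h}},\tag{2}
$$
*we have $V^*(s,d,T,R)\ge2^{-24h}s^2\ln d\,\ln(T/R)$.*

For every $s$, Condition (2) holds with $h=1$ once $d$ is large. Then, up to absolute constants,
$$
V^*(s,d,T,R)\asymp s^2\ln d\,\ln(T/R).
$$
Larger values of $h$ cover smaller dimensions. For every $\varepsilon>0$, a dimension polynomial in $s$ already forces $\Omega(s^{2-\varepsilon})$ variables (Corollary 7). So no forecaster can make do with $s\cdot\operatorname{polylog}(dT)$ variables, although the comparator needs only $s$.

Our guarantees hold in expectation, for sequences fixed in advance. We do not address computation: our forecaster enumerates supports. The lower bound holds whatever the computing power.

### 1.2 Related Works in the Stochastic Setting

Sparsity oracle inequalities are known for $\ell^0$-penalized estimators (Bunea, Tsybakov and Wegkamp, 2007) and, with leading constant one, for exponential weights (Dalalyan and Tsybakov, 2008). Audibert (2007) showed that a convex combination of only two functions attains the optimal rate of model selection aggregation. With i.i.d. data, an estimator of this kind needs to be refitted only at times $1,2,4,\dots$, so that $O(s\ln T)$ variables suffice (Proposition 12). By Theorem 1, individual sequences cost a further factor $s\ln d$.

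### 1.3 Previous Works in the Framework of Individual Sequences

The $\ell^1$-regularized methods of Langford, Li and Zhang (2009) and Xiao (2010) promote sparse iterates, but their general regret bounds grow as $\sqrt T$. Qian, Rakhlin and Zhivotovskiy (2024) refine (1) when the design is known in advance, with dense outputs. Foster, Kale and Karloff (2016), Kale et al. (2017) and Cao et al. (2026) limit the number of variables *observed at each round*. That constraint is different from ours and does not limit $V_T$.

In prediction with $N$ experts, a forecaster that follows one expert at a time and switches $m\lesssim\sqrt{T\ln N}$ times has minimax regret of order $\min\{T,T\ln N/m\}$, up to logarithmic factors (Altschuler and Talwar, 2018). For exp-concave losses, Saad and Blanchard (2023) obtain constant regret with the midpoint of two experts that are redrawn at every round. Applied to supports, their idea gives sparsity at each round but no useful bound on $V_T$.

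The closest work is the recent preprint *A Few Experts Suffice* (2026). For general bounded losses, it attains the $\sqrt T$ rate up to logarithmic factors with polylogarithmically many distinct experts. Our upper bound differs in that it keeps the logarithmic regret required by (1), holds only two models at a time, and adapts to the sparsity. Our lower bound does not follow from results on experts. A set of $k$ variables gives access to $\binom ks$ supports and to all their linear combinations, so needing many different models does not imply needing many variables.

### 1.4 Ideas Behind the Proofs

For the upper bound we add a small momentum term to exponential weights. Each macroscopic move of the posterior then earns a gain over the Bayesian mixture, much as in Doob's upcrossing inequality. These gains pay for a higher temperature, at which the posterior moves more slowly. Building an advantage over a baseline is also the principle of *A Few Experts Suffice*. The lazy resampling is in the spirit of Geulen, Vöcking and Winkler (2010). The variance gained by averaging two experts is used as in Saad and Blanchard (2023). Tilting a distribution by favoring one of two samples is a device found, for example, in Dwivedi et al. (2019).

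For the lower bound we build a linear system whose sparse solutions form a layered code. The environment reveals one bit of a hidden solution at a time. Each bit forces the forecaster to replace a constant fraction of its variables, and there are about $s\ln d$ bits. The ingredients are classical: labelings encoded as sparse solutions (Arora et al., 1997), linear secret sharing (Karchmer and Wigderson, 1993), and unique neighbors in expanders (Sipser and Spielman, 1996). The new point is a schedule that reuses the same blocks of variables many times, so that the comparator pays for them once and the forecaster pays at every step.

### 1.5 Outline of the Paper

Section 2 describes the protocol. Section 3 proves the upper bounds, first for known and then for unknown sparsity. Section 4 proves the lower bound and can be read independently of Section 3. Section 5 treats two stochastic models. The appendices contain the remaining proofs and an expansion lemma.

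## 2. Setting and Notations

Throughout, $d\ge2$, $1\le s\le d$, and $T$ is known. The protocol is given in Figure 1.

> **Initial step.** The environment fixes $(x_t,y_t)\in[-1,1]^d\times[-1,1]$ for $t=1,\dots,T$.
>
> **At each round $t$:**
> 1. Using the past and its own randomization, the forecaster selects $A_t\subset\{1,\dots,d\}$.
> 2. It observes $(x_{t,j})_{j\in A_t}$ and predicts $\hat y_t\in\mathbb R$.
> 3. The observation $y_t$ and the whole vector $x_t$ are revealed.
>
> *Figure 1: Online linear regression with variable selection.*

We set $V_T=|A_1\cup\dots\cup A_T|$. The outputs are *$k$-sparse* if $|A_t|\le k$ and $\hat y_t=\hat u_t\cdot x_t$ for a vector $\hat u_t$ supported on $A_t$. Our algorithms are of this form. The lower bound allows arbitrary predictions in Step 2.

Randomization is necessary. Consider a deterministic forecaster with $V_T<d$ on all sequences. Set to zero the variables selected so far, choose $y_t\in\{-1,1\}$ with $|y_t-\hat y_t|\ge1$, and set all other variables to $y_t$. The forecaster loses at least $T$, while some variable predicts perfectly.

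### 2.1 Some Notations

We write $[n]=\{1,\dots,n\}$, $\log_2^+=\max\{\log_2,0\}$, and
$$
\mathrm{Loss}_t(u)=\sum_{t'\le t}(y_{t'}-u\cdot x_{t'})^2,\qquad \mathrm{Reg}_t(u)=\mathbb E\Big[\sum_{t'\le t}(y_{t'}-\hat y_{t'})^2\Big]-\mathrm{Loss}_t(u).
$$

Consider a finite set of experts $i$ with deterministic predictions $f_t(i)\in[-1,1]$. Their losses are $\ell_t(i)=(y_t-f_t(i))^2\in[0,4]$, and $L_t=\ell_1+\dots+\ell_t$. For a prior $\pi$ with positive entries and a temperature $\theta>0$, let
$$
p_t^\theta(i)\propto\pi(i)e^{-L_t(i)/\theta},\qquad\Phi_t(\theta)=-\theta\ln\sum_i\pi(i)e^{-L_t(i)/\theta}.
$$
With $\mathcal K$ the Kullback–Leibler divergence, the duality formula (Catoni, 2004, pp. 159–160) reads
$$
\Phi_t(\theta)=\min_\rho\{\rho\cdot L_t+\theta\,\mathcal K(\rho,\pi)\}.\tag{3}
$$
The minimum is over probability vectors and is attained at $p_t^\theta$.

### 2.2 One Expert for Each Support

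For $S\subset[d]$, let $f_t(S)\in[-1,1]$ be the prediction of SeqSEW run on the variables in $S$ only, with $f_t(\emptyset)=0$. We tune it as in Corollary 2 of Gerchinovitz (2013), with $B_y=1$ and $B_\Phi=dT$. That corollary gives, for all $t\le T$ and all $u$ supported on $S$,
$$
L_t(S)\le\mathrm{Loss}_t(u)+G(u),\qquad G(u)=32\|u\|_0\ln\big(1+\sqrt{dT}\,\|u\|_1\big)+16.\tag{4}
$$
If $\|u\|_0\le s$ and $\|u\|_1\le d$, then $G(u)\le64\,s\ln(edT)$.

The prediction $f_t(S)$ is a posterior average of the clipped values $u\cdot x_t/\max\{1,|u\cdot x_t|\}$. It is thus a linear combination of the variables in $S$, whose coefficients depend on $x_t$ only through the clipping.

## 3. Sparsity Regret Bounds with Few Variables

Both results of this section use the algorithm of Figure 2, with supports as experts and $A_t=I\cup J$. The algorithm keeps an unnormalized copy $q$ of the posterior, the *anchor*, and refreshes a coordinate of it only when that coordinate is out of date by a constant factor. We write $\bar q=q/\|q\|_1$.

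> **Parameters:** a prior $\pi$ and a base temperature $\beta\ge160$.
>
> **Notation:** $K_t=\mathcal K(p_t^\beta,\pi)$ and $\Lambda_t=\Phi_t(\beta)-\sum_{t'\le t}\bar\ell_{t'}$, with $\bar\ell_t$ defined in Step 2.
>
> **At the start of a stage**, after round $t_0$ (initially $t_0=0$): let $\kappa$ be the smallest power of two with $\kappa\ge1+\max_{t\le t_0}K_t$. Set $\theta=\beta+\Lambda_{t_0}/(2\kappa)$ and $q_{t_0}=p_{t_0}^\theta$. Draw $I$ and $J$ independently from $q_{t_0}$.
>
> **At each round $t$ of the stage**, with $p=p_{t-1}^\theta$ and $q=q_{t-1}$:
> 1. Let $z_i=\ln(p_i/q_i)$ and $r_i=p_i(1+z_i-p\cdot z)/\bar q_i$. Predict $\hat y_t=wf_t(I)+(1-w)f_t(J)$, where $w=(1+r_I-r_J)/2$.
> 2. Compute $\bar\ell_t$, the average loss of this rule over $(I,J)\sim\bar q\otimes\bar q$.
> 3. Set $q_t(i)=p_t^\theta(i)$ if $|\ln(p_t^\theta(i)/q_i)|>1/12$, and $q_t(i)=q_i$ otherwise. Let $m_t=\|q_t-q\|_1$.
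> 4. Keep $I$ with probability $\min\{1,\bar q_t(I)/\bar q(I)\}$. Otherwise redraw it proportionally to $(\bar q_t-\bar q)_+$. Do the same for $J$, independently.
> 5. End the stage if $1+K_t>\kappa$ or $m_{t_0+1}+\dots+m_t\ge120\kappa$.
>
> *Figure 2: The algorithm $\mathrm{LazyPair}(\pi,\beta)$.*

The stages, temperatures and anchors depend on the data only. Step 4 is the maximal coupling of $\bar q_{t-1}$ and $\bar q_t$. Hence the pair used at round $t$ has law $\bar q_{t-1}\otimes\bar q_{t-1}$, and $\bar\ell_t=\mathbb E[(y_t-\hat y_t)^2]$.

### 3.1 Known Sparsity Level

**Theorem 2.** *Let $\pi$ be uniform on the supports of size $s$, and let $\beta\ge160$. Then $\mathrm{LazyPair}(\pi,\beta)$ has $2s$-sparse outputs. On every sequence, for all $t\le T$ and all $u$ with $\|u\|_0\le s$,*
$$
\mathrm{Reg}_t(u)\le\beta s\ln(ed/s)+G(u),
$$
*and*
$$
\mathbb E[V_T]\le2200\,s^2\ln(ed/s)\Big(3+\log_2^+\frac{T}{2\beta s\ln(ed/s)}\Big).
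$$

The choice $\beta=160$ gives logarithmic regret. The choice $\beta=R/(2s\ln(ed/s))$ gives Theorem 1(a).

Theorem 2 rests on the next proposition. It states that the PAC-Bayesian inequality of exponential weights can be obtained with very few draws.

**Proposition 3.** *For every finite set of experts, every $\pi$ and every $\beta\ge160$, the algorithm satisfies, for all $t\le T$,*
$$
\mathbb E\Big[\sum_{t'\le t}(y_{t'}-\hat y_{t'})^2\Big]\le\min_\rho\{\rho\cdot L_t+\beta\,\mathcal K(\rho,\pi)\}.
$$
*If $K\ge1+\max_{t\le T}K_t$, the expected number of experts drawn is at most $1100K\big(3+\log_2^+\frac T{\beta K}\big)$.*

We first show that, within a stage, the movement of the anchor is turned into a gain.

**Lemma 4.** *If a stage starts after round $t_0$ with $\theta\ge160$, then at every round $t$ of this stage,*
$$
\sum_{t'=t_0+1}^t\bar\ell_{t'}\le\Phi_t(\theta)-\Phi_{t_0}(\theta)-\frac\theta{30}\sum_{t'=t_0+1}^tm_{t'}.
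$$

**Proof (of Lemma 4).** Fix a round $t$ and drop the time index. Write $p'=p_t^\theta$ and $q'=q_t$. By Step 3 we have $|z_i|\le1/12$, so that
$$
e^{-1/12}\le\|q\|_1\le e^{1/12},\qquad e^{-1/6}\le\bar q_i/p_i\le e^{1/6}.\tag{5}
$$
Let $\xi_i=(\ell_i-p\cdot\ell)/\theta$, $v=\sum_ip_i\xi_i^2$ and $c=\sum_ip_i\xi_iz_i$. Note that $|\xi_i|\le1/40$.

*First step: the loss of the pair.* We have $r_i=\|q\|_1e^{z_i}(1+z_i-p\cdot z)$. The mean value theorem gives
$$
|r_i-r_j|\le\tfrac16e^{1/6}\big(2+\tfrac16\big)\le\tfrac12 .
$$
Hence $w\in[1/4,3/4]$ and $w(1-w)\ge3/16$. Moreover,
$$
(y-\hat y)^2=\tfrac12(\ell_I+\ell_J)+\tfrac12(r_I-r_J)(\ell_I-\ell_J)-w(1-w)\big(f(I)-f(J)\big)^2.
$$
Since $\bar q\cdot r=1$, the first two terms together have expectation $\sum_i\bar q_ir_i\ell_i=p\cdot\ell+\theta c$. By (5), the subtracted term has expectation at least $\frac38\operatorname{Var}_{\bar q}(f)\ge0.3\operatorname{Var}_p(f)$. The square loss is $4$-Lipschitz on $[-1,1]$, so
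$$
3\theta v=\frac3\theta\operatorname{Var}_p(\ell)\le\frac{48}\theta\operatorname{Var}_p(f)\le0.3\operatorname{Var}_p(f).
$$
Therefore
$$
\bar\ell\le p\cdot\ell+\theta c-3\theta v.\tag{6}
$$

*Second step: the mixture.* Let $Z=\sum_ip_ie^{-\xi_i}$. From $1-\xi_i\le e^{-\xi_i}\le1-\xi_i+\xi_i^2$ we get $1\le Z\le1+v$. Thus
$$
p\cdot\ell=\Phi_t(\theta)-\Phi_{t-1}(\theta)+\theta\ln Z\le\Phi_t(\theta)-\Phi_{t-1}(\theta)+\theta v.\tag{7}
$$

*Third step: the momentum.* Let $\psi(a)=a\ln a-a+1\ge0$ and $\Psi(p,q)=\sum_iq_i\psi(p_i/q_i)$. Since $p'_i=p_ie^{-\xi_i}/Z$, the vector $\delta_i=p_i'-p_i(1-\xi_i)$ satisfies
$$
\|\delta\|_1\le\sum_ip_ie^{-\xi_i}(1-1/Z)+\sum_ip_i(e^{-\xi_i}-1+\xi_i)=2(Z-1)\le2v.
$$
Using $\ln(p_i'/p_i)\le-\xi_i$ and $p\cdot\xi=0$, we obtain
$$
\begin{aligned}
\Psi(p',q)-\Psi(p,q)&=\mathcal K(p',p)+(p'-p)\cdot z\\
&\le(p'-p)\cdot(z-\xi)=-c+v+\delta\cdot(z-\xi)\le-c+2v.
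\end{aligned}
$$
Taylor's formula gives $\psi(a)\ge(a-1)^2/(2\max\{1,a\})$. When $|\ln a|>1/12$, this is at least $\frac12(1-e^{-1/12})|a-1|\ge|a-1|/30$. Applying this to the refreshed coordinates yields $\Psi(p',q)\ge\Psi(p',q')+m_t/30$. Hence
$$
c\le2v+\Psi(p,q)-\Psi(p',q')-m_t/30.\tag{8}
$$

When (7) and (8) are substituted into (6), the terms in $v$ cancel. We conclude by summing over the rounds, since $\Psi$ is non-negative and vanishes at the start of the stage. ∎

**Proof (of Proposition 3).** By (3), the first claim is that $\Lambda_t\ge0$ for all $t$. We have $\Lambda_0=0$, and we argue by induction over the stages. Consider a stage with $\Lambda_{t_0}\ge0$, so that $\theta\ge\beta$.

At each of its rounds we have $1+K_{t-1}\le\kappa$. We also have $p_t^\beta\le e^{1/40}p_{t-1}^\beta$, and every probability vector $p$ satisfies $\sum_ip_i(\ln(p_i/\pi_i))_+\le\mathcal K(p,\pi)+1$. It follows that
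$$
K_t\le e^{1/40}(K_{t-1}+1)+1/40\le2\kappa.
$$
By (3), $\Phi_{t_0}(\theta)\ge\Phi_{t_0}(\beta)$ and
$$
\Phi_t(\theta)\le\Phi_t(\beta)+(\theta-\beta)K_t\le\Phi_t(\beta)+\Lambda_{t_0}.
$$
Lemma 4 now gives
$$
\Lambda_t\ge\frac\theta{30}\sum_{t'=t_0+1}^tm_{t'}\ge0,\tag{9}
$$
which proves the first claim.

Next we count the stages. The value of $\kappa$ never decreases. Suppose that a stage ends at round $t$ and that the next one has the same $\kappa$. Then the second condition of Step 5 was met, and (9) gives $\Lambda_t\ge4\kappa\theta$. So the next temperature is at least $2\theta$. Also $\kappa\theta\le T$, because $\Lambda_t\le\Phi_t(\beta)\le4T$. Hence at most $2+\log_2^+(T/(\beta\kappa))$ stages have a given value of $\kappa$.

At round $t$, each of $I$ and $J$ is redrawn with probability
$$
\tfrac12\|\bar q_t-\bar q_{t-1}\|_1\le m_t/\|q_{t-1}\|_1\le1.1\,m_t.
$$
Since $m_t\le3$, a stage makes at most $2+2.2(120\kappa+3)\le273\kappa$ draws in expectation.

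Let $\kappa^*$ be the power of two in $[K,2K)$. Every stage has $\kappa=2^{-j}\kappa^*$ for some $j\ge0$. The expected number of draws is thus at most
$$
273\kappa^*\sum_{j\ge0}2^{-j}\Big(2+j+\log_2^+\frac T{\beta K}\Big)\le1100K\Big(3+\log_2^+\frac T{\beta K}\Big).\qquad∎
$$

**Proof (of Theorem 2).** In Proposition 3, let $\rho$ be the point mass at a set of size $s$ that contains the support of $u$, and apply (4). Since $K_t\le\ln\binom ds\le s\ln(ed/s)$, we may take $K=2s\ln(ed/s)$. Each draw adds at most $s$ variables. ∎

### 3.2 Unknown Sparsity Level

We now obtain (1) for all $u\in\mathbb R^d$ at once. A forecaster with this guarantee has to use many variables when dense models are much better than sparse ones, so its sparsity must depend on the data. Let $\lambda=\ln(edT)$. Define the *effective sparsity* $s^*$ of the sequence as the smallest integer $s^*\ge1$ such that, for every $t\le T$, the criterion
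$$
S\mapsto L_t(S)+160\lambda|S|\tag{10}
$$
has a minimizer of size at most $s^*$. Proposition 13 shows that $s^*$ is at most twice the true sparsity, with high probability, in a well-specified model.

**Theorem 5.** *Let $\pi(S)\propto e^{-4\lambda|S|}$ on all subsets of $[d]$. On every sequence, $\mathrm{LazyPair}(\pi,160)$ satisfies, for all $u\in\mathbb R^d$,*
$$
\mathrm{Reg}_T(u)\le640\|u\|_0\ln(edT)+G(u)+160.
$$
*With probability at least $1-1/T$, all its outputs are $4s^*$-sparse. Moreover, $\mathbb E[V_T]\le C(s^*)^2\ln(edT)\ln(eT)$ for an absolute constant $C$.*

The algorithm does not know $s^*$. This answers the question of Gerchinovitz (2013) for bounded sequences. The proof is in Appendix A.1.

## 4. A Quadratic Lower Bound on the Number of Variables

### 4.1 Main Result

**Theorem 6.** *Assume that (2) holds for an integer $h\ge1$. Let $\mathcal U=\{u:\|u\|_0\le s,\ \|u\|_1\le260\,s^4\log_2d\}$, and consider any forecaster.*

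*(i) Let $T\ge s\log_2d$. If $\mathbb E[V_T]\le2^{-21h}s^2\log_2d$ on every sequence, then there are a sequence and a vector $u\in\mathcal U$ with $\mathrm{Loss}_T(u)=0$ and $\mathrm{Reg}_T(u)\ge T/8$.*

*(ii) Let $s\log_2d\le R\le T/27$ and $\ln T\le d^{1/4}$. If $\sup_{u\in\mathcal U}\mathrm{Reg}_T(u)\le R$ on every sequence, then on some sequence*
$$
\mathbb E[V_T]\ge2^{-24h}s^2\log_2d\,\ln(T/R).
$$

Condition (2) implies $260\,s^4\log_2d\le d$, so part (ii) contains Theorem 1(b). When $h$ is bounded, it also shows that a forecaster with $O(s)$-sparse outputs and regret $R$ needs $\Omega(s\ln d\,\ln(T/R))$ different supports. The number of draws made by LazyPair is then optimal as well.

**Corollary 7.** *For every $\varepsilon>0$ there is $A_\varepsilon$ such that, if $d\ge(2s)^{A_\varepsilon}$, both parts of Theorem 6 hold with $2^{-24}s^{2-\varepsilon}$ in place of $2^{-21h}s^2$ and $2^{-24h}s^2$.*

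**Proof.** Take $h=\max\{1,\lceil\varepsilon\log_2(s)/24\rceil\}$. Then $2^{-24h}\ge2^{-24}s^{-\varepsilon}$. Since $s^{1/h}\le2^{24/\varepsilon}$, Condition (2) holds if $A_\varepsilon$ is large enough. ∎

We do not know whether the factor $s^{-\varepsilon}$ can be removed when $d$ is polynomial in $s$.

Theorem 6 follows from the next proposition. Given integers $h\ge0$ and $b,\nu,\tau\ge1$, set
$$
D=64b,\qquad n=b\nu,\qquad Q=b^hn,\qquad M=2(8b)^hQ,\qquad s_0=\sum_{l=0}^hb^{h-l}D^l\le2D^h.
$$

**Proposition 8.** *Assume that $2^\nu\ge(90M)^2$. There is a random sequence of length $\tau Q$ in $[-1,1]^{s_02^n}\times\{-1,1\}$ with the following properties.*

*(a) For each realization there is a vector $u$ with $\|u\|_0=s_0$, $\|u\|_1=4M(D+1)s_0$, and $y_t=u\cdot x_t$ for all $t$.*

*(b) Every forecaster that selects at most $M/16$ variables in expectation has expected cumulative loss at least $\tau Q/4$. Both expectations are over the sequence and the forecaster's randomization.*

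For fixed $h$, the quantity $M$ is of order $s_0^2\,n$.

### 4.2 The Random Sequence

*Time.* The rounds are split into $b^h$ *epochs*, indexed by the words of $[b]^h$ in lexicographic order. Each epoch consists of $n$ *steps* of $\tau$ rounds. There are $Q$ steps in all.

*Blocks.* A *block* of level $l\in\{0,\dots,h\}$ is a pair $v=(\alpha,\gamma)\in[b]^{h-l}\times[D]^l$. There are $s_0$ blocks. Those of level $0$ are *roots* and those of level $h$ are *leaves*. The block $(\alpha,\gamma)$ is *active* during the epochs whose index begins with $\alpha$. These epochs form an interval of rounds $(t_v^-,t_v^+]$, its *lifetime*.

If $v$ is not a leaf, write $\alpha=\alpha'k$ with $k\in[b]$. We call $k=k(v)$ the *slot* of $v$. The *children* of $v$ are the $D$ blocks $(\alpha',\gamma j)$, $j\in[D]$. Two facts follow from these definitions.

- In every epoch, the active blocks form a complete $D$-ary tree of depth $h$.
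- Every non-root block has exactly $b$ parents, one for each slot, and their lifetimes partition its lifetime.

*Labels.* Let $\Gamma=\{0,1\}^\nu$ and $\Sigma=\Gamma^b$. A *label* $a\in\Sigma$ is viewed either as $b$ digits $a_1,\dots,a_b\in\Gamma$ or as $n$ bits. There is one variable for each pair $(v,a)$ of a block and a label.

For each block $v$ and each child $c$ of $v$, draw a uniformly random function $H_{v,c}:\Sigma\to\Gamma$. For each root $v$, draw a uniformly random label $\sigma_v$. All these draws are independent. During step $i$ of the epoch of a root $v$, a label of $v$ is *alive* if its first $i-1$ bits are those of $\sigma_v$.

*Data.* At each round, independently of everything else, draw $y$ uniformly in $\{-1,1\}$. For each active non-root block $c$, draw a *mask* $g_c:\Gamma\to[-4M,4M]$ with independent uniform values. Set
$$
\tilde x_{v,a}=
\begin{cases}
y-\sum_cg_c(H_{v,c}(a))&\text{if $v$ is the active root and $a$ is alive,}\\[2pt]
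g_v(a_k)-\sum_cg_c(H_{v,c}(a))&\text{if $v$ is an active non-root block,}\\[2pt]
0&\text{otherwise.}
\end{cases}\tag{11}
$$
Here the sums run over the children of $v$, and $k$ is the slot of the active parent of $v$. The input is $x=\tilde x/(4M(D+1))$, whose entries lie in $[-1,1]$.

**Proof (of Proposition 8(a)).** Extend $\sigma$ to all blocks, level by level: the $k$-th digit of $\sigma_c$ is $H_{v,c}(\sigma_v)$, where $v$ is the parent of $c$ with slot $k$. The label $\sigma_v$ of a root is always alive. In $\sum_v\tilde x_{v,\sigma_v}$, the mask value subtracted by an active block is added back by the corresponding child. The sum therefore equals $y$. Let $u$ equal $4M(D+1)$ on the variables $(v,\sigma_v)$ and $0$ elsewhere. ∎

The comparator uses one label per block, whose digits serve its $b$ parents in turn. The forecaster cannot prepare such a label, because $H_{v,c}$ has no effect on the data before $v$ becomes active. Note also that the labels $\sigma_c$ of non-root blocks do not appear in (11).

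### 4.3 Exposed Labels

The forecaster need not imitate the comparator. It may combine many labels of one block in order to cancel masks. The following definition takes all such combinations into account.

Until the end of the proof of Lemma 11, we consider a forecaster that never selects more than $M$ variables in total. Let $P_v(t)$ be the set of labels $a$ with $(v,a)\in A_1\cup\dots\cup A_t$.

Let $v$ be a non-leaf block. A *cell* of $v$ is a pair $(c,\omega)$, where $c$ is a child of $v$ and $\omega\in\Gamma$. It indexes the mask value $g_c(\omega)$. A label $a$ has the $D$ cells
$$
C_v(a)=\{(c,H_{v,c}(a)):c\text{ child of }v\},
$$
and we write $C_v(X)=\bigcup_{a\in X}C_v(a)$. Given a set $O$ of cells, call $X\subset\Sigma$ *$O$-exposed* if
$$
\big|C_v(a)\setminus\big(O\cup C_v(X\setminus\{a\})\big)\big|\le3D/4\qquad\text{for all }a\in X.
$$
A union of $O$-exposed sets is $O$-exposed, and an $O$-exposed set remains exposed when $O$ grows.

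We define sets $X_v(t)\subset P_v(t)$ from the leaves to the roots. For a leaf, $X_v(t)=P_v(t)$. For any other block, let
$$
O_v(t)=\{(c,a_{k(v)}):c\text{ child of }v,\ a\in X_c(t)\},
$$
and let $X_v(t)$ be the largest $O_v(t)$-exposed subset of $P_v(t)$. By induction, $O_v(t)$ and $X_v(t)$ are non-decreasing in $t$.

Call round $t$ *blind* if, for the active root $v$, the set $X_v(t)$ contains no label that is alive at round $t$. The next three lemmas show that blind rounds are costly, that avoiding them requires many exposed root labels, and that each such label costs $(8b)^h$ variables.

**Lemma 9.** *Condition on the functions $H$, the root labels, the forecaster's randomization and the data before round $t$. These determine whether round $t$ is blind. If it is, the conditional expectation of $(y_t-\hat y_t)^2$ is at least $1/2$.*

**Proof.** We drop the argument $t$.

*First step: one block.* Let $v$ be a non-leaf block, and let $\xi:P_v\to[-2,2]$ vanish on $X_v$. We claim that there is a function $z$ on the cells of $v$, supported on $C_v(P_v)\setminus O_v$, such that
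$$
\|z\|_\infty\le4/D\qquad\text{and}\qquad\sum_{e\in C_v(a)}z(e)=\xi(a)\quad\text{for all }a\in P_v.\tag{12}
$$
We prove this with $P_v$ replaced by any set $Y$ with $X_v\subset Y\subset P_v$, by induction on $|Y|$. For $Y=X_v$, take $z=0$.

If $Y\ne X_v$, then $Y$ is not $O_v$-exposed. So there is $a\in Y$ for which
$$
F=C_v(a)\setminus\big(O_v\cup C_v(Y\setminus\{a\})\big)
$$
has more than $3D/4$ elements. This label is not in $X_v$, since $X_v\subset Y$ is exposed. Take the function $z$ given by the induction hypothesis for $Y\setminus\{a\}$. On $F$, change it to the constant that makes the equation for $a$ hold. This does not affect the other equations. The constant has absolute value at most
$$
\frac{2+(D/4)(4/D)}{3D/4}=\frac4D,
$$
which proves the claim.

*Second step: the active tree.* If $h=0$, all variables selected at a blind round are zero and the lemma is clear. Let $h\ge1$. At the active root, put $\xi(a)=2$ if $a$ is alive and $\xi(a)=0$ otherwise. This function vanishes on $X_v$ because the round is blind. The first step provides a shift $z_c=z(c,\cdot)$ for the mask of each child $c$.

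At such a child, put $\xi(a)=z_c(a_{k(v)})$. Then $|\xi|\le2$, and $\xi$ vanishes on $X_c$ because $z$ vanishes on $O_v$. So we can apply the first step to $c$, and continue down the active tree. At a leaf, $\xi$ vanishes on $X_c=P_c$.

By (11) and (12), replacing $(y,g)$ with $(y+2,g+z)$ leaves every selected variable unchanged. The total shift satisfies
$$
\|z\|_1\le\sum_vD|P_v|\cdot\frac4D\le4M.
$$

*Third step: testing.* The mask values are independent and uniform on an interval of length $8M$. The laws of $g$ and $g+z$ are thus at total variation distance at most $\|z\|_1/(8M)\le1/2$. So the same holds for the laws $\mu_+$ and $\mu_-$ of the selected variables given $y=1$ and $y=-1$. Since $\frac12(1-\hat y)^2+\frac12(1+\hat y)^2\ge1$, every prediction rule has risk at least $\int\min\{d\mu_+,d\mu_-\}\ge1/2$. ∎

Call a step *solved* if its last round is not blind. Since $X_v(t)$ is non-decreasing, all rounds of an unsolved step are blind.

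**Lemma 10.** *The expected number of solved steps in the epoch of a root $v$ is at most $2\,\mathbb E\big[\min\{n,|X_v(t_v^+)|\}\big]$.*

**Proof.** If step $i$ is solved and $t$ is its last round, let $a^{(i)}$ be the lexicographically first alive label of $X_v(t)$. Neither the data up to round $t$ nor the functions $H$ depend on the $i$-th bit of $\sigma_v$. So, given that step $i$ is solved, $a^{(i)}$ differs from $\sigma_v$ in this bit with probability $1/2$. In that case $i$ is the first bit at which they differ. The labels obtained in this way for different $i$ are therefore distinct elements of $X_v(t_v^+)$, and there are at most $n$ of them. ∎

**Lemma 11.** *With probability at least $1-1/4000$, the number of selected variables is at least*
$$
(8b)^h\sum_{v\text{ root}}|X_v(t_v^+)|.
$$

**Proof.** Let $v$ be a non-leaf block, and write $O^-=O_v(t_v^-)$ and $O^+=O_v(t_v^+)$. The set $O^-$ is determined by the selections made before $v$ becomes active and by the functions $H_{v',c'}$ for strict descendants $v'$ of $v$. It is therefore independent of $(H_{v,c})_c$. It contains at most $M$ cells for each child. By Lemma 14 in Appendix B, except with probability $2^{1-\nu}$,
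$$
|C_v(X)\setminus O^-|\ge\tfrac{15}{16}D|X|\qquad\text{for all }X\subset\Sigma\text{ with }|X|\le M.\tag{13}
$$
Since $s_0\le M^2$ and $2^\nu\ge8100M^2$, Property (13) holds for all non-leaf blocks with probability at least $1-1/4000$. We work on this event.

Take $X=X_v(t_v^+)$. Let $N_1$ be the number of cells of $C_v(X)\setminus O^-$ that belong to exactly one label of $X$. Counting pairs of a label and one of its cells gives
$$
D|X|\ge2\,|C_v(X)\setminus O^-|-N_1,
$$
so $N_1\ge\frac78D|X|$. Since $X$ is $O^+$-exposed, at most $\frac34D|X|$ of these cells lie outside $O^+$. Hence
$$
\frac D8|X_v(t_v^+)|\le|O^+\setminus O^-|\le\sum_{c\text{ child of }v}\big(|X_c(t_v^+)|-|X_c(t_v^-)|\big).
$$
We sum this over the blocks $v$ of level $l$. The lifetimes of the parents of a block $c$ partition its lifetime, so the terms for $c$ telescope. As $D/8=8b$, we get
$$
8b\sum_{v\text{ of level }l}|X_v(t_v^+)|\le\sum_{c\text{ of level }l+1}|X_c(t_c^+)|.
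$$
We iterate from $l=0$ to $l=h-1$. At the leaves, $X_c=P_c$ counts selected variables. ∎

**Proof (of Proposition 8(b)).** Consider a forecaster that selects at most $M/16$ variables in expectation. Modify it so that, as soon as it is about to exceed $M$ variables, it selects nothing and predicts $0$ until the end. By Markov's inequality, this increases the expected loss by at most $\tau Q/16$.

By Lemmas 10 and 11, the expected number of steps solved by the modified forecaster is at most
$$
2(8b)^{-h}\frac M{16}+\frac{2Q}{4000}=\frac Q4+\frac Q{2000}\le\frac{3Q}8.
$$
By Lemma 9, its expected loss is at least $\frac12\cdot\frac58\tau Q$. The original forecaster thus loses at least $\frac5{16}\tau Q-\frac1{16}\tau Q=\tau Q/4$. ∎

### 4.4 Proof of Theorem 6

*Choice of the parameters.* If $s\ge2\cdot64^h$, we use Proposition 8 with depth $h'=h$ and $b=\lfloor(s/2)^{1/h}/64\rfloor$. Otherwise we use depth $h'=0$ and $b=1$. In both cases,
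$$
s_0\le s,\qquad b\le s^{1/h},\qquad(8b^2)^{h'}\le s^2,\qquad b^{h'}\ge\frac s{2\cdot128^h}.
$$
Let $\nu=\lfloor\log_2(d)/(2b)\rfloor$. By (2), $2^\nu\ge\frac12(128s^2\log_2d)^2$. In particular $\nu\ge1$, so that $\frac14\log_2d\le n\le\frac12\log_2d$. It follows that $Q\le s\log_2d$ and
$$
2^{-21h}s^2\log_2d\le M/16,\qquad M\le s^2\log_2d.\tag{14}
$$
Hence $2^\nu\ge(90M)^2$, as required. The construction has at most $s\sqrt d$ variables, and $s\le d^{1/8}$ by (2). Its comparator belongs to $\mathcal U$, since $D+1\le65s$.

*Part (i).* Take $\tau=\lfloor T/Q\rfloor$, so that $\tau Q\ge T/2$. Complete the sequence with zero variables and with rounds $(x_t,y_t)=(0,0)$. By (14) and Proposition 8, the expected loss is at least $T/8$ on average over the sequence. So this holds for some realization.

*Part (ii).* Let $J=\lfloor\log_9(T/(3R))\rfloor$. Since $T/R\ge27$, we have $\frac17\ln(T/R)\le J\le\ln T$. Play $J$ independent copies of the construction one after the other, on disjoint sets of variables. The variables of a copy are zero outside its rounds. This is possible because $Js\sqrt d\le d$.

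Copy $j$ uses $\tau_j=9^j\lceil R/Q\rceil$. Its length $T_j=\tau_jQ$ lies in $[9^jR,\,2\cdot9^jR]$. Thus $\sum_{j\le J}T_j\le3\cdot9^JR\le T$ and $\sum_{i<j}T_i\le T_j/8$. The remaining rounds are $(0,0)$.

Suppose that, for some $j$, the forecaster selects in expectation at most $M/16$ variables of copy $j$ during the rounds of copy $j$. The earlier copies are independent of copy $j$ and can be treated as part of the forecaster's randomization. By Proposition 8, its expected loss during copy $j$ is at least $T_j/4$.

Now replace all rounds after copy $j$ with $(0,0)$. This does not affect the earlier behavior of the forecaster. On the new sequence, the comparator of copy $j$ has loss $\sum_{i<j}T_i\le T_j/8$. The average regret is then at least $T_j/8>R$, contrary to the assumption.

Hence every copy contributes more than $M/16$ variables in expectation. So $\mathbb E[V_T]\ge JM/16$ for some realization of the sequence, and (14) concludes the proof. ∎

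## 5. Comparison with the Stochastic Setting

The two results below show that the quadratic price comes from the design, and not from the noise or from a lack of fit. They are proved in Appendix A.2.

### 5.1 Regression Model with Random Design

**Proposition 12.** *There is a forecaster with $V_T\le2s\lceil\log_2T\rceil$ such that, if the pairs $(x_t,y_t)\in[-1,1]^d\times[-1,1]$ are i.i.d., then for all $u$ with $\|u\|_0\le s$,*
$$
\mathbb E[\mathrm{Reg}_T(u)]\le1+\lceil\log_2T\rceil\big(160\,s\ln(ed/s)+G(u)\big).
$$

For i.i.d. data, polylogarithmic regret is thus possible with a number of variables that is linear in $s$ and independent of $d$. By Theorem 6(i), neither property extends to individual sequences, even if one only asks for regret below $T/8$.

### 5.2 Regression Model with Fixed Design

Here the $x_t$ are deterministic and are revealed as in Figure 1.

**Proposition 13.** *Assume that the $y_t\in[-1,1]$ are independent with $\mathbb E[y_t]=u^*\cdot x_t$, where $\|u^*\|_0\le s$ and $\|u^*\|_1\le d$. Then $s^*\le2s$ with probability at least $1-1/T$.*

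On this event, the forecaster of Theorem 5 uses $O(s^2\ln(edT)\ln(eT))$ variables in expectation, for every design and without knowing $s$. The sequences of Theorem 6(i) belong to this model, with no noise at all. So the factor $s^2$ is necessary here too.

## Appendix A. Proofs

### A.1 Proof of Theorem 5

The normalizing constant of $\pi$ is $(1+e^{-4\lambda})^d\le e$, so $\ln(1/\pi(S))\le4\lambda|S|+1$. The regret bound follows from Proposition 3, with $\rho$ the point mass at the support of $u$, and from (4).

Let $S_t$ be a minimizer of (10) with $|S_t|\le s^*$. Let $\theta\ge160$ and $|S|>2s^*$. Then $L_t(S_t)-L_t(S)\le\theta\lambda(|S|-|S_t|)$, so
$$
p_t^\theta(S)\le\frac{p_t^\theta(S)}{p_t^\theta(S_t)}\le e^{-3\lambda(|S|-|S_t|)}\le e^{-3\lambda|S|/2}.
$$
There are at most $d^k$ sets of size $k$. Hence
$$
\sum_{|S|>2s^*}|S|\,p_t^\theta(S)\le\sum_{k\ge3}k(eT)^{-3k/2}\le\frac1{4T^2}.\tag{15}
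$$
Call a set *large* if it has more than $2s^*$ elements. By (5) and (15), the sizes of the large sets held by the algorithm, summed over all rounds, have expectation at most $2Te^{1/6}/(4T^2)\le1/T$. In particular, with probability at least $1-1/T$ no large set is used, and all outputs are $4s^*$-sparse.

Inequality (15) with $\theta=160$ also gives
$$
1+K_t\le1+\sum_Sp_t^{160}(S)\ln\frac1{\pi(S)}\le2+4\lambda\Big(2s^*+\frac14\Big)\le11\lambda s^*.
$$
Each draw that is not large adds at most $2s^*$ variables. By Proposition 3,
$$
\mathbb E[V_T]\le2s^*\cdot1100\cdot11\lambda s^*(3+\log_2T)+1.\qquad∎
$$

### A.2 Proofs of Propositions 12 and 13

**Proof (of Proposition 12).** We use the standard online-to-batch conversion. Simulate the algorithm of Theorem 2, with $\beta=160$, on the past data. Let $\hat f_t$ be its prediction rule at round $t$. This rule is a function of at most $2s$ variables and is independent of $(x_{t'},y_{t'})_{t'\ge t}$.

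Let $\mathcal R$ denote the quadratic risk, and let $\Delta=160\,s\ln(ed/s)+G(u)$. Theorem 2 gives, for all $k\le T$,
$$
\frac1k\sum_{t\le k}\mathbb E[\mathcal R(\hat f_t)]\le\mathcal R(u)+\frac\Delta k.
$$
Predict $0$ at round $1$. After each round $k=1,2,4,\dots$ with $k<T$, draw $t$ uniformly in $[k]$ and predict with $\hat f_t$ until round $\min\{2k,T\}$. Each of these $\lceil\log_2T\rceil$ periods uses at most $2s$ variables and adds at most $\Delta$ to the expected regret. ∎

**Proof (of Proposition 13).** Fix $S$, and let $\epsilon_t=y_t-u^*\cdot x_t$ and $\delta_t=f_t(S)-u^*\cdot x_t$. Then
$$
\tfrac12\big(\mathrm{Loss}_t(u^*)-L_t(S)\big)=\sum_{t'\le t}\big(\epsilon_{t'}\delta_{t'}-\tfrac12\delta_{t'}^2\big).
$$
By Hoeffding's lemma, the exponential of this sum is a supermartingale. We apply Ville's inequality and a union bound with weights $(ed)^{-|S|}$, whose sum is at most $2$. With probability at least $1-1/T$, for all $t$ and $S$,
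$$
L_t(S)\ge\mathrm{Loss}_t(u^*)-2|S|\ln(ed)-2\ln(2T)\ge\mathrm{Loss}_t(u^*)-2\lambda(|S|+1).
$$
By (4), the criterion (10) at the support of $u^*$ is at most $\mathrm{Loss}_t(u^*)+224\lambda s$. So every minimizer $S$ satisfies $158|S|\le224s+2$, and hence $|S|\le2s$. ∎

## Appendix B. Tools

The next lemma is the usual expansion property of random bipartite graphs, with a set of forbidden vertices. We use the notations of Section 4.

**Lemma 14.** *Assume that $|\Gamma|\ge(90M)^2$. Let $v$ be a non-leaf block, and let $O$ be a fixed set of cells with at most $M$ cells for each child. With probability at least $1-2/|\Gamma|$ over the functions $(H_{v,c})_c$, every $X\subset\Sigma$ with $|X|\le M$ satisfies $|C_v(X)\setminus O|\ge\frac{15}{16}D|X|$.*

**Proof.** Fix $X$ of size $k$, with $1\le k\le M$, and reveal its $Dk$ cells one at a time. Call a cell *wasted* if it lies in $O$ or repeats an earlier cell. Given the earlier cells, this has probability at most $2M/|\Gamma|$. The probability that at least $Dk/16=4bk$ cells are wasted is at most
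$$
\binom{64bk}{4bk}\Big(\frac{2M}{|\Gamma|}\Big)^{4bk}\le\Big(\frac{32eM}{|\Gamma|}\Big)^{4bk}\le|\Gamma|^{-2bk}.
$$
There are at most $|\Gamma|^{bk}$ sets of size $k$, and $\sum_{k\ge1}|\Gamma|^{-bk}\le2/|\Gamma|$. ∎
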